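# The Least Expressivity of a Nearly Unbiased Classifier

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search, Inductive Bias, Entropic Expressivity, Discrepancy.

**Abstract.** The bias-expressivity trade-off shows that a biased algorithm cannot be very expressive. We ask how expressive a nearly unbiased algorithm must be. For classification with $q$ labels and any error tolerance $\rho$ below chance, we find, up to subexponential factors, the critical bias at which almost maximal expressivity stops being necessary. The answer has a phase transition at $\rho=4(q-1)/q^2$. Up to this threshold, we determine the least expressivity to first order at every level of bias. Above it, we construct algorithms that beat the square-root law of random sampling by an exponential factor, and prove that the exponent of their critical bias is optimal. The lower bounds rest on an uncertainty principle for nonnegative functions whose Fourier spectrum is concentrated on few levels.

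## 1 INTRODUCTION

An algorithm that strongly favors one target cannot spread its probability evenly over the search space. Lauw et al. (2020) made this precise by bounding the entropy of its outcomes, called its *entropic expressivity*, in terms of its bias. Their lower bound on expressivity never exceeds one bit, and for a single target it cannot be raised. Yet an algorithm deserves to be called unbiased only when it has little bias on every target it might face. We determine how far the lower bound improves under this assumption, for the targets that arise in classification.

Suppose the search space has $N$ elements and each target occupies a fraction $p$ of it. An algorithm that chooses among $M$ random labelings has bias of typical size $\sqrt{p/M}$. This suggests that a bias below $\sqrt{p/N}$ forces almost maximal expressivity, and that an exponentially larger bias does not. We prove that this is the correct critical value exactly when $\rho\le4(q-1)/q^2$. For larger tolerances the critical value is exponentially smaller, and we identify it. With a tolerance of 10%, the second regime begins at 39 classes.

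## 2 RELATED WORK

We use the search framework of Montañez (2017) and the notion of bias of Montañez et al. (2019), whose classification example has the targets studied here. Bashir et al. (2020) later related expressivity to algorithm capacity.

In coding theory, bias on these targets is the discrepancy of a weighted code for Hamming balls of one radius. Barg (2021) estimated the least quadratic discrepancy summed over all radii. That sum is dominated by radii near the chance level, so it gives no lower bound here. Barg and Skriganov (2021) gave upper bounds for smaller radii, and Doron et al. (2026) gave upper bounds for random linear codes. The closest lower bound we know is due to Pathegama and Barg (2023). They showed that a binary code needs entropy $\ln(1/p)$, to first order, to reach bias $o(p)$, and that this suffices. Our results concern the range from there up to $\ln N$, where the bias is exponentially smaller than $p$.

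The difficulty with a single radius is that the Fourier transform of a ball has near-zeros, at which a distribution can vary without creating bias. On the sphere, Bilyk et al. (2023) handle this by choosing special radii that avoid near-zeros. We allow near-zeros and show that a nonnegative function cannot exploit them. The classical result in this direction is the bound of Delsarte (1973) on the support of a code whose spectrum lies *exactly* on few levels. We need a bound on norms that tolerates error.

Several ideas in our proofs are borrowed. Convexity of entropy along Schrödinger bridges, which underlies Lemma A.1, was developed by Léonard (2017) and Conforti (2019). The tensorization in that lemma goes back to Ahlswede and Gács (1976). The gap counting in Lemma A.2 is familiar in number theory, as in Sanna (2016). Lemma A.3 is a coarse form of known Krawtchouk asymptotics (Ismail and Simeonov, 1998). The convolution step in Theorem 5.3 follows Navon and Samorodnitsky (2009).

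## 3 SEARCH FRAMEWORK

### 3.1 The Search Problem

Fix an integer $q\ge2$, put $\xi_*=1-1/q$, and fix $0<\rho<\xi_*$. The **search space** $\Omega=\mathbb Z_q^n$ consists of the $N=q^n$ labelings of $n$ instances. For a true labeling $c\in\Omega$, the **target set** $t_c$ contains the labelings that differ from $c$ in at most $r=\lfloor\rho n\rfloor$ places. Write $k=|t_c|$ and $p=k/N$.

Logarithms are natural, and asymptotic statements refer to $n\to\infty$. Constants may depend on $q$ and $\rho$.

### 3.2 The Search Algorithm

An algorithm receives an information resource $F\sim\mathcal D$, such as a dataset, and queries elements of $\Omega$. Let $\overline P_F$ be its query distribution, averaged over time steps and runs, and let $P=\mathbb E_{\mathcal D}[\overline P_F]$. Every distribution $P$ on $\Omega$ arises in this way, since an algorithm may simply sample from it.

### 3.3 Measuring Performance

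The expected per-query probability of success on a target $t$ is $P(t)$. For uniform sampling it equals $p$.

## 4 BIAS

We recall the two quantities being compared and the bound to be improved.

**Definition 4.1** (Bias and expressivity). The bias on $t$ is $\operatorname{Bias}(\mathcal D,t)=P(t)-p$. The entropic expressivity is the Shannon entropy $H(P)$.

**Theorem 4.1** (Lauw et al., 2020). *If $\operatorname{Bias}(\mathcal D,t)=\epsilon$, then $H(P)$ is at least the entropy of a Bernoulli variable with mean $p+\epsilon$.*

**Definition 4.2** (Least expressivity). Let $H_{\min}(\beta)$ be the least expressivity of an algorithm satisfying $|\operatorname{Bias}(\mathcal D,t_c)|\le\beta$ for all $c$. The root mean square bias $\sigma$ of an algorithm is given by
$$\sigma^2=\frac1N\sum_{c\in\Omega}\operatorname{Bias}(\mathcal D,t_c)^2 .$$

## 5 MAIN RESULTS

We define the critical bias, prove a lower bound in terms of it, and show that it is sharp in both regimes. All proofs are in the Appendix.

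**Definition 5.1** (Critical bias). Put $\rho_q=4(q-1)/q^2$, $m=n-1$ and $x_*=\lfloor\xi_*m\rfloor$. For $0\le x\le m$, let $K_x$ be the coefficient of $X^r$ in
$$(1+(q-1)X)^{m-x}(1-X)^x .$$
The *critical bias* is $\beta_*=\Lambda/N$, where
$$\Lambda=\begin{cases}\sqrt k&\text{if }\rho\le\rho_q,\\ |K_{x_*}|&\text{if }\rho>\rho_q.\end{cases}$$

In the first case $\beta_*=\sqrt{p/N}$. The second case can occur only when $q\ge5$.

**Theorem 5.1** (Small Bias Forces Expressivity). *Uniformly over all algorithms,*
$$\sum_\omega P(\omega)^2\le\frac{e^{o(n)}}N\left(1+\frac{\sigma^2}{\beta_*^2}\right),$$
*and therefore $H(P)\ge\ln N-\ln(1+\sigma^2/\beta_*^2)-o(n)$.*

An algorithm with bias at most $\beta_*$ thus has almost maximal expressivity. Some error term is necessary. For $q=2$, $n+1$ a power of two and $r$ odd, the uniform distribution on the Hamming code has no bias and has entropy $\ln N-\ln(n+1)$. Indeed, its only nonconstant Fourier level is $(n+1)/2$, and $K_{(n-1)/2}=0$ in formula (1) below.

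The tolerance must also be below chance. For $q=2$, $n$ odd and $r=(n-1)/2$, a fair choice between two complementary labelings has no bias (Barg and Skriganov, 2021).

**Theorem 5.2** (Least Expressivity up to the Threshold). *If $\rho\le\rho_q$, then uniformly for $0<\beta\le1$,*
$$H_{\min}(\beta)=\min\left\{\ln N,\ \ln\frac{p+\beta}{\beta^2}\right\}+o(n).$$

For two, three or four classes, this settles the problem to first order at every tolerance below chance. The next theorem shows that the formula fails at every tolerance above $\rho_q$.

**Theorem 5.3** (Least Expressivity above the Threshold). *If $\rho>\rho_q$, there are constants $c_0,c_1,c_2,u_0>0$ such that, for large $n$,*
$$0<\beta_*\le e^{-c_0n}\sqrt{p/N}.$$
*Moreover, for each fixed $0<u\le u_0$ and all large $n$,*
$$c_1u^2n\ \le\ \ln N-H_{\min}(e^{un}\beta_*)\ \le\ c_2u^2\ln(1/u)\,n .$$

In both regimes, any exponential increase over $\beta_*$ lets an algorithm give up a constant fraction of its expressivity. The manner in which this begins is different, as Table 1 shows.

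*Table 1: The two regimes, for small fixed $u>0$ and up to $o(n)$.*

| Tolerance | Critical bias | Largest entropy loss at $\beta_*$ | Largest entropy loss at $e^{un}\beta_*$ |
|---|---|---|---|
| $\rho\le\rho_q$ | $\sqrt{p/N}$ | $0$ | $2un$ |
| $\rho>\rho_q$ | $\lvert K_{x_*}\rvert/N$ | $0$ | between $c_1u^2n$ and $c_2u^2\ln(1/u)n$ |

The lower bounds depend on the following uncertainty principle. Norms are taken under the uniform probability measure on $\Omega$. The *level* of a character of $\mathbb Z_q^n$ is the number of coordinates on which it depends, and $f_j$ is the projection of $f$ onto the characters of level $j$.

**Theorem 5.4** (Nonnegative Functions on Few Levels). *Fix $\gamma>0$. For each $n$ in an infinite sequence, let $f\ge0$ be a nonzero function on $\Omega$, and let $Z\subseteq\{0,\dots,n\}$ have size $o(n)$. If*
$$\sum_{j\notin Z}\|f_j\|_2^2\le e^{-\gamma n}\|f\|_2^2,$$
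*then $\|f\|_2\le e^{o(n)}\|f\|_1$.*

The levels in $Z$ are arbitrary and need not be low. Nonnegativity is essential: on $\{\pm1\}^n$ with $n$ even, the function $\prod_i(\omega_{2i-1}-\omega_{2i})$ lies on one level and has norm ratio $2^{n/4}$.

Our last result concerns the estimation of bias. Lauw et al. show that of order $\beta^{-2}$ independent resources give accuracy $\beta$. Up to the threshold, choosing and weighting the resources cannot improve this inverse-square dependence.

**Corollary 5.5** (Optimality of Independent Sampling). *Let $\rho\le\rho_q$. There are an algorithm and a distribution $\mathcal D$ with the following property. If a distribution on $M$ resources reproduces the values $\operatorname{Bias}(\mathcal D,t_c)$ with root mean square error at most $\beta$, then*
$$M\ge e^{-o(n)}\min\{N,\ p/\beta^2\}.$$

## CONCLUSION

Small bias on one target guarantees at most one bit of expressivity. Sufficiently small bias on all classification targets guarantees almost the maximum, and we have found the exponent of the required bias for every number of classes and every tolerance below chance. Random sampling predicts this exponent exactly when $\rho\le4(q-1)/q^2$.

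Above that threshold we have not determined the whole function $H_{\min}$. The factor $\ln(1/u)$ in Theorem 5.3 has the same form as the gap between the Gilbert–Varshamov and linear programming bounds for codes of large distance. We also give no explicit rate for the $o(n)$ terms.

## APPENDIX

**Notation.** A *density* is a function $\mu\ge0$ on $\Omega$ with uniform average $\mathbb E\mu=1$. Its relative entropy is $D(\mu)=\mathbb E[\mu\ln\mu]$. Let $E_i$ average over coordinate $i$, and for $0<\theta<1$ put
$$L=\sum_i(I-E_i),\qquad T_\theta=\prod_i\big(\theta I+(1-\theta)E_i\big).$$
Then $Lf_j=jf_j$ and $T_\theta f_j=\theta^jf_j$. The operator $T_\theta$ is convolution with $\nu^{\otimes n}$, where $\nu=\theta\delta_0+(1-\theta)\,\mathrm{Unif}(\mathbb Z_q)$.

The *mean level* of $f$ is $\langle f,Lf\rangle/\|f\|_2^2$. If $f\ge0$, then $E_if\ge f/q$, so the mean level is at most $\xi_*n$.

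We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) in the following form. For each $q$ and $\theta$ there is $a\in(1,2)$ such that $\|T_\theta h\|_2\le\|h\|_a$ for all $n$ and $h$.

The sums of a level-$j$ character over the spheres about $0$ have generating function $(1+(q-1)X)^{n-j}(1-X)^j$. Dividing by $1-X$ gives its sums over balls. Thus, for the density $f=NP$,
$$\operatorname{Bias}(\mathcal D,t_c)=\frac1N\sum_{j\ge1}K_{j-1}f_j(c),\qquad N^2\sigma^2=\sum_{j\ge1}K_{j-1}^2\|f_j\|_2^2. \tag{1}$$

The $K_x$ are values of a Krawtchouk polynomial. Put
$$a_x=(q-1)(m-x),\qquad b_x=a_x+x-qr,$$
$$\pi_x=\binom mx(q-1)^xq^{-m},\qquad V=\binom mr(q-1)^r.$$
The standard recurrence, symmetry and orthogonality relations (MacWilliams and Sloane, 1977, Chapter 5) give
$$a_xK_{x+1}=b_xK_x-xK_{x-1},\qquad\sum_x\pi_xK_x^2=V. \tag{2}$$
Since $K_0=V\ne0$, no two consecutive $K_x$ vanish. Also $V\le k\le O(n)V$, because sphere sizes increase up to radius $r$.

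**Lemma A.1** (Entropy at the midpoint). *Fix $T=T_\theta$. For nonzero $g\ge0$, define the densities*
$$\mu_0^g=\frac{g\cdot T^2g}{\|Tg\|_2^2},\qquad\mu_1^g=\frac{(Tg)^2}{\|Tg\|_2^2}.$$
*There is $\kappa\in(0,1)$, depending only on $q$ and $\theta$, such that $D(\mu_1^g)\le(1-\kappa)D(\mu_0^g)$.*

*Proof.* We start with one coordinate. Let $Y,Y'$ be independent with law $\nu$, and put $S=Y+Y'$. For $\varphi\ge0$ with $\mathbb E\varphi(S)=1$, let $\psi(Y)=\mathbb E[\varphi(S)\mid Y]$. We claim that, for some $0<\eta<1/2$,
$$\mathbb E[\psi\ln\psi]\le\eta\,\mathbb E[\varphi\ln\varphi]. \tag{3}$$

The difference $\mathbb E[\varphi\ln\varphi]-2\mathbb E[\psi\ln\psi]$ is the mutual information of $Y$ and $Y'$ after reweighting their law by $\varphi(S)$. It vanishes only if $\varphi(y+y')=\psi(y)\psi(y')$ for all $y,y'$. Summing over $y$ then shows that $\psi$ is constant, so $\varphi=1$. Similarly,
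$$\operatorname{Var}\varphi(S)-2\operatorname{Var}\psi(Y)=\mathbb E\big(\varphi(S)-\psi(Y)-\psi(Y')+1\big)^2$$
vanishes only if $\varphi=1$. By homogeneity and compactness, $\operatorname{Var}\psi/\operatorname{Var}\varphi$ has a maximum below $1/2$. As $\varphi\to1$, the ratio of the entropies in (3) is $1+o(1)$ times this ratio of variances. Compactness away from $\varphi=1$ proves (3).

Inequality (3) says that the channel from $S$ to $Y$ contracts relative entropy by a factor $\eta$. The same holds for $n$ independent uses of the channel with any input law. Measuring relative entropy against the original product laws, the chain rule and convexity give
$$\sum_iD(Y_i\mid Y_{<i})\le\sum_iD(Y_i\mid S_{<i})\le\eta\sum_iD(S_i\mid S_{<i}).$$

Now let $X_0$ be uniform on $\Omega$, and put $X_1=X_0+Y$ and $X_2=X_1+Y'$, with independent $Y,Y'\sim\nu^{\otimes n}$. Reweight this law by $g(X_0)g(X_2)/\|Tg\|_2^2$. For a set $J$ of indices, let $D_J$ be the relative entropy of the new law of $(X_i)_{i\in J}$ against the old. Then $D_0=D_2=D(\mu_0^g)$ and $D_1=D(\mu_1^g)$.

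The weight depends only on the endpoints, and both laws are Markov chains invariant under reversal. Hence $D_{02}=D_{012}=2D_{01}-D_1$. Given $X_0$, the weight is a function of $Y+Y'$, so the contraction gives $D_{01}-D_0\le\eta(D_{02}-D_0)$. Therefore
$$D_0-D_1=(D_{02}-D_0)-2(D_{01}-D_0)\ge(1-2\eta)(D_{02}-D_0).$$

Finally, let $h=(\mu_0^g)^{1/a}$, with $a$ the hypercontractive exponent. The variational inequality for relative entropy, applied to $\ln(h(X_0)h(X_2))$, gives
$$D_{02}\ge\frac2aD_0-\ln\|Th\|_2^2\ge\frac2aD_0 .$$
Take $\kappa=(1-2\eta)(2/a-1)$. ∎

**Lemma A.2** (Few near-zeros). *Uniformly for all but $O(n^{2/3})$ indices $0\le x<m$,*
$$K_x^2\ge e^{-o(n)}(K_x^2+K_{x+1}^2).$$

*Proof.* Put $d_0=\lceil n^{1/3}\rceil$ and $G=(2qn)^{d_0}=e^{o(n)}$. Call $x$ *small* if $|K_x|\le|K_{x+1}|/(4G)$. It suffices to count the small indices. For $1\le d\le d_0$, define
$$\mathsf M_x=\begin{pmatrix}0&a_x\\-x&b_x\end{pmatrix},\qquad W(x)=\mathsf M_{x+d}\cdots\mathsf M_{x+1}.$$
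When $0\le x<x+d<m$, the entries of $W(x)$ are integers of absolute value at most $G$. By (2), $W(x)$ maps $(K_x,K_{x+1})^\top$ to a positive multiple of $(K_{x+d},K_{x+d+1})^\top$.

If $x$ and $x+d$ are both small, then $K_{x+1}\ne0$ and
$$|W_{12}K_{x+1}|\le|W_{11}K_x|+\frac{|W_{21}K_x+W_{22}K_{x+1}|}{4G}\le\frac34|K_{x+1}|.$$
Since $W_{12}(x)$ is an integer, it is zero.

As a polynomial in $x$, $W_{12}$ has degree at most $d$. For large $n$ it is not identically zero. Indeed, $qr<(q-1)m$, so at $x=-d-1$ every factor has positive entries apart from its upper left zero, and $W_{12}>0$.

A gap of length $d\le d_0$ between consecutive small indices therefore occurs at most $d$ times. There are at most $n/d_0$ longer gaps. The number of small indices is at most $1+d_0^2+n/d_0$. ∎

To describe the size of $K_x$, define for $0\le\xi\le1$
$$\alpha(\xi)=\sqrt{(q-1)\xi(1-\xi)},\qquad b(\xi)=(q-1)(1-\xi)+\xi-q\rho .$$
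The function $|b|-2\alpha$ is strictly convex and is positive at $0$. Let $[\xi_-,\xi_+]$ be the set on which it is nonpositive.

We have $\alpha(\xi_*)=\xi_*$ and $b(\xi_*)=2\xi_*-q\rho$. So this interval contains $\xi_*$ exactly when $\rho\le\rho_q$, which is the source of the threshold. If $\rho>\rho_q$, then $b$ vanishes somewhere in $(0,\xi_*)$, so the interval is nonempty and $\xi_+<\xi_*$.

**Lemma A.3** (Size of the multipliers).

*(a) For each $\delta>0$ there is $\varepsilon>0$ such that, for large $n$,*
$$K_x^2+K_{x+1}^2\ge e^{-\delta n}k\qquad\text{whenever }0\le x<m\text{ and }x\le(\xi_++\varepsilon)m.$$

*(b) Let $\rho>\rho_q$ and fix $\xi\in(\xi_+,\xi_*)$. There are $\gamma,C>0$ such that, for large $n$, we have $0<\Lambda^2\le e^{-\gamma n}k$ and*
$$|K_{x-1}|\ge e^\gamma|K_x|\qquad(\xi m\le x\le x_*),$$
$$e^{-C|x-x_*|}\Lambda\le|K_x|\le e^{C|x-x_*|}\Lambda\qquad\big(\xi m\le x\le\tfrac{1+\xi_*}2m\big).$$

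*Proof.* Put $z_x=K_x\sqrt{\pi_x/V}$, with $z_{-1}=z_{m+1}=0$, and put $\alpha_x=\sqrt{(q-1)x(m-x+1)}$. Then (2) becomes
$$\alpha_{x+1}z_{x+1}+\alpha_xz_{x-1}=b_xz_x,\qquad\sum_xz_x^2=1. \tag{4}$$
Uniformly in $x$, we have $\alpha_x/m=\alpha(x/m)+o(1)$ and $b_x/m=b(x/m)+O(1/m)$.

(a) Write $w_x=z_x^2+z_{x+1}^2$, and fix a small $\varepsilon\in(0,\xi_-)$. We make three observations.

First, at an index maximizing $|z_x|$, (4) gives $z_x^2\ge1/n$ and $|b_x|\le\alpha_x+\alpha_{x+1}$. For that index, $x/m$ is within $o(1)$ of $[\xi_-,\xi_+]$.

Second, for $0<x<m$, (4) bounds $w_x/w_{x-1}$ and its reciprocal by $O(m/\min\{x,m-x\})$. Across any $O(\varepsilon n)$ consecutive indices, $w_x$ therefore changes by a factor of at most $\exp(O(\varepsilon\ln(1/\varepsilon))n)$.

Third, suppose $\xi_-+\varepsilon\le x/m\le\xi_+-\varepsilon$. Here $\tau_x=b(x/m)/\alpha(x/m)$ stays in a compact subset of $(-2,2)$ and changes by $O_\varepsilon(1/m)$ per step. Also
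$$z_{x+1}=\tau_xz_x-z_{x-1}+O_\varepsilon(\sqrt{w_{x-1}}/m).$$
The form $y^2+z^2-\tau yz$ is invariant under $(y,z)\mapsto(z,\tau z-y)$. Thus $w_x-\tau_xz_xz_{x+1}$, which is comparable to $w_x$, changes by a factor $1+O_\varepsilon(1/m)$ per step. So $w_x$ varies by a bounded factor over this range.

Together these observations give $w_x\ge\exp(-O(\varepsilon\ln(1/\varepsilon))n)$ whenever $x/m$ is within $\varepsilon$ of $[\xi_-,\xi_+]$. Since $K_x^2\ge Vz_x^2$, this proves (a) for those indices once $\varepsilon$ is small enough.

For $x\le(\xi_--\varepsilon/2)m$ we have $b_x\ge\alpha_x+\alpha_{x+1}$. Induction in (4) shows that $z_x$ is positive and nondecreasing there. Rewriting (2) as
$$a_x(K_{x+1}-K_x)=x(K_x-K_{x-1})-qrK_x$$
then shows that $K_x$ is positive and decreasing there. The bound at $\lceil(\xi_--\varepsilon)m\rceil$ therefore extends to all smaller indices.

(b) For some $\gamma>0$ we have $|b_x|\ge e^\gamma(\alpha_x+\alpha_{x+1})$ throughout $\xi m\le x\le m$. Downward induction in (4) gives $|z_{x-1}|\ge e^\gamma|z_x|$ there. Since $\pi_{x-1}\le\pi_x$ for $x\le x_*$, the first display follows.

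The same inequality shows that $z_{x_*}$ is exponentially small. It is nonzero, since otherwise $z_{x_*+1}$ would vanish too. As $1/\pi_{x_*}=O(n)$, we obtain $0<\Lambda^2\le e^{-\gamma n}k$ after decreasing $\gamma$.

In the range of the second display, (4) also gives
$$|z_{x-1}|\le\frac{|b_x|+\alpha_{x+1}}{\alpha_x}\,|z_x|=O(|z_x|).$$
The ratios $\pi_x/\pi_{x-1}$ are bounded above and below by positive constants there. Hence so are the ratios $|K_x/K_{x-1}|$. ∎

We now prove the theorems, beginning with the uncertainty principle.

**Proof of Theorem 5.4** (Nonnegative Functions on Few Levels). Fix $\theta\in(0,1)$ with $\theta^4\ge e^{-\gamma/4}$. Put $T=T_\theta$ and $g=Tf$, and write $\mu_i=\mu_i^g$. We first show that, for large $n$,
$$\mu_1\le e^{o(n)}\mu_0+R\quad\text{pointwise, where }\|R\|_1\le e^{-\gamma n/5}. \tag{5}$$

Let $h$ be $g$ or $T^2g$. Since $h$ is the image under $T$ of a nonnegative function, $E_ih\le h/(1-\theta)$. Put $C=1+1/(1-\theta)$. Then $|\varphi|\le h$ implies $|(L-z)\varphi|\le Cnh$ for all $0\le z\le n$.

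Let $s=|Z|$, and for $j\in Z$ define
$$Q_j(X)=\prod_{z\in Z\setminus\{j\}}\frac{X-z}{j-z},\qquad M=\frac{(2Cn)^{s-1}}{(s-1)!}=e^{o(n)}.$$
If $i$ elements of $Z$ lie below $j$, the denominator of $Q_j$ has absolute value at least $i!\,(s-1-i)!\ge(s-1)!/2^{s-1}$. Hence $|Q_j(L)h|\le Mh$, and $|Q_j|\le M$ on $[0,n]$. The function $Q_j(L)h-h_j$ involves only levels outside $Z$. Consequently
$$|h_j|\le Mh+R_{h,j},\qquad\|R_{h,j}\|_2\le Me^{-\gamma n/2}\|f\|_2,$$
where $R_{h,j}=|Q_j(L)h-h_j|$.

Pointwise, we have $(Tg)^2\le(n+1)\sum_j((Tg)_j)^2$ and $((Tg)_j)^2=g_j\,(T^2g)_j$. Apply the last display to both factors when $j\in Z$, and the hypothesis when $j\notin Z$. Using Cauchy–Schwarz and $\|h\|_2\le\|f\|_2$, we get
$$(Tg)^2\le e^{o(n)}g\cdot T^2g+R',\qquad\|R'\|_1\le e^{-\gamma n/2+o(n)}\|f\|_2^2 .$$
Dividing by $\|Tg\|_2^2\ge\theta^{4n}\|f\|_2^2$ proves (5).

Call $\zeta\ge0$ *attainable* if there are densities $\mu$, one for each $n$, such that
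$$\mu\le e^{o(n)}\mu_1\qquad\text{and}\qquad D(\mu)\le\zeta n+o(n).$$
Taking $\mu=\mu_1$ shows that $\ln q$ is attainable. We claim that if $\zeta$ is attainable, then so is $(1-\kappa)\zeta$, with $\kappa$ from Lemma A.1.

Let $\mu$ witness that $\zeta$ is attainable, and put $S=\{\mu_0\le e^{D(\mu)+2}\}$. Since $(1+\mu_0)/2$ is a density, Gibbs' inequality gives $\mathbb E[\mu\ln(1+\mu_0)]\le D(\mu)+1$. Markov's inequality then gives
$$\mathbb E[\mu1_S]\ge\frac1{D(\mu)+2}\ge\frac1{\ln N+2}.$$
By (5), the quantity $v=\mathbb E[\mu_01_S]$ is at least $e^{-o(n)}$.

Put $g'=g1_S$. We have $\langle Tg',Tg\rangle=v\|Tg\|_2^2$, so $\|Tg'\|_2\ge v\|Tg\|_2$. Because $0\le g'\le g$, it follows that
$$\mu_0^{g'}\le v^{-2}\mu_01_S\le v^{-2}e^{D(\mu)+2},\qquad\mu_1^{g'}\le v^{-2}\mu_1 .$$
The first inequality gives $D(\mu_0^{g'})\le\zeta n+o(n)$. By Lemma A.1 and the second inequality, $\mu_1^{g'}$ witnesses that $(1-\kappa)\zeta$ is attainable.

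Applying the claim a fixed number of times shows that every $\zeta>0$ is attainable. For a witness $\mu$, Jensen's inequality gives $\mathbb E\sqrt\mu\ge e^{-D(\mu)/2}$. Therefore
$$\frac{\|f\|_1}{\theta^{2n}\|f\|_2}\ge\frac{\|Tg\|_1}{\|Tg\|_2}=\mathbb E\sqrt{\mu_1}\ge e^{-\zeta n/2-o(n)}.$$
Since $\zeta$ may be arbitrarily small and $\theta$ arbitrarily close to $1$, the theorem follows. ∎

**Lemma A.4** (From multipliers to expressivity). *Fix $0<\xi\le\xi_*$, and let $\Gamma>0$ depend on $n$. Suppose that for each $\delta>0$ there is $\varepsilon\in(0,1-\xi)$ such that, for large $n$,*
$$K_x^2+K_{x+1}^2\ge e^{-\delta n}\Gamma^2\qquad(0\le x\le(\xi+\varepsilon)n).$$
*Then, uniformly over densities $f=NP$ of mean level at most $\xi n$,*
$$\|f\|_2^2\le e^{o(n)}(1+N^2\sigma^2/\Gamma^2).$$

*Proof.* Otherwise there are $\delta>0$ and such densities, for infinitely many $n$, with
$$\|f\|_2^2\ge e^{\delta n}(1+N^2\sigma^2/\Gamma^2).$$
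Let $Z$ consist of $0$ and the numbers $x+1$ for which $x$ is exceptional in Lemma A.2. Apply the hypothesis with $\delta/8$. Then $K_{j-1}^2\ge e^{-\delta n/4}\Gamma^2$ for every $j\notin Z$ with $j\le(\xi+\varepsilon)n$. By (1), these levels contribute at most $e^{-3\delta n/4}\|f\|_2^2$ to the squared norm of $f$.

Choose $\theta^2=e^{-\delta/4}$ and put $g=T_\theta f$. The bound on the mean level and Jensen's inequality give
$$\|g\|_2^2\ge\theta^{2\xi n}\|f\|_2^2\ge e^{-\delta n/4}\|f\|_2^2\ge e^{3\delta n/4}.$$
The levels above $(\xi+\varepsilon)n$ contribute at most $\theta^{2(\xi+\varepsilon)n}\|f\|_2^2$ to $\|g\|_2^2$. Hence
$$\sum_{j\notin Z}\|g_j\|_2^2\le\big(e^{-\delta n/2}+\theta^{2\varepsilon n}\big)\|g\|_2^2 .$$
Theorem 5.4 now gives $\|g\|_2\le e^{o(n)}\|g\|_1=e^{o(n)}$, a contradiction. ∎

**Proof of Theorem 5.1** (Small Bias Forces Expressivity). Every density has mean level at most $\xi_*n$. We check the hypothesis of Lemma A.4 with $\xi=\xi_*$ and $\Gamma=\Lambda$.

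If $\rho\le\rho_q$, then $\xi_*\le\xi_+$, and Lemma A.3(a) suffices. If $\rho>\rho_q$, then $k\ge\Lambda^2$, so part (a) covers all $x\le(\xi_++\varepsilon)m$ for some $\varepsilon>0$. Part (b) gives $|K_x|\ge\Lambda$ from there up to $x_*$. It also gives $K_x^2\ge e^{-\delta n}\Lambda^2$ for $x_*\le x\le(\xi_*+\varepsilon')n$, when $\varepsilon'$ is small enough.

The theorem follows from $\|f\|_2^2=N\sum_\omega P(\omega)^2$ and $H(P)\ge-\ln\sum_\omega P(\omega)^2$. ∎

**Proof of Theorem 5.2** (Least Expressivity up to the Threshold). For $\beta\le p$, Theorem 5.1 gives
$$H(P)\ge-\ln(1/N+\beta^2/p)-o(n).$$
For $\beta\ge p$, we have $P(c)\le P(t_c)\le2\beta$ for every $c$, so $H(P)\ge\ln(1/(2\beta))$. These imply the required lower bound.

The uniform distribution shows that $H_{\min}(\beta)\le\ln N$. For the other upper bound, let $P$ be the empirical distribution of
$$M=\lceil2(p+\beta)\beta^{-2}\ln(4N)\rceil$$
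independent uniform labelings. For each $c$, Bernstein's inequality gives
$$\Pr\big(|P(t_c)-p|>\beta\big)\le2\exp\left(-\frac{M\beta^2}{2(p+\beta)}\right)\le\frac1{2N}.$$
Some outcome therefore has absolute bias at most $\beta$ on all $N$ targets. Its entropy is at most $\ln M=\ln((p+\beta)/\beta^2)+O(\ln n)$. ∎

**Proof of Theorem 5.3** (Least Expressivity above the Threshold). Let $\gamma$ and $C$ be the constants of Lemma A.3(b) at the point $(\xi_++\xi_*)/2$. That lemma gives the bound on $\beta_*$ with $c_0=\gamma/2$. From now on, $u>0$ is fixed and sufficiently small.

*Construction.* We take a sparse random function and delete the levels at which it would create too much bias. Put
$$\varepsilon=\frac u{2C},\qquad J=\{j:|j-1-x_*|\le\varepsilon n\},\qquad B=e^{\varepsilon^2n/4}\le e^{un/4}.$$
For $j\in J$, Lemma A.3(b) gives $|K_{j-1}|\le e^{un/2}\Lambda$. The level of a uniformly random character is binomial with mean $\xi_*n$. By Hoeffding's inequality, for large $n$ at most a fraction $e^{-\varepsilon^2n}$ of the characters have level outside $J$.

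Independently for each $\omega$, let $g(\omega)$ be $B$ with probability $1/B$ and $0$ otherwise. Given real numbers $s_0,\dots,s_n$, let $\bar s^{\,2}$ be the average of $s_j^2$ over the level $j$ of a uniformly random character. At each point, $\sum_js_j(g-1)_j$ is a linear combination of the independent centered variables $g(\omega)-1$. By Parseval's identity, its squared coefficients sum to $\bar s^{\,2}$. By Hoeffding's inequality, its absolute value exceeds $B\bar s\sqrt{\ln N}$ with probability at most $2/N^2$.

Put $R=\sum_{j\notin J}(g-1)_j$. A union bound gives an outcome for which
$$\|R\|_\infty\le Be^{-\varepsilon^2n/2}\sqrt{\ln N}\le\frac12$$
and
$$\Big\|\sum_{j\in J}K_{j-1}g_j\Big\|_\infty\le Be^{un/2}\Lambda\sqrt{\ln N}\le e^{un}\Lambda .$$
Define
$$f=1+\frac12\sum_{j\in J}g_j=\frac{g+1-R}2\ge\frac g2 .$$
This is a density. By (1), the distribution $P=f/N$ has absolute bias at most $e^{un}\beta_*$ on every target.

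We have $\mathbb Eg=1+\mathbb ER\in[1/2,3/2]$. The support $S$ of $g$ therefore satisfies $|S|\le3N/(2B)$ and $P(S)\ge1/4$. Conditioning on membership in $S$ gives
$$H(P)\le\ln2+\ln N-\frac14\ln\frac{2B}3=\ln N-\frac{u^2n}{64C^2}+O(1).$$

*Lower bound on expressivity.* Put $\xi=\xi_*-2u/\gamma$ and $\Gamma=e^{un}\Lambda\le\sqrt k$. Lemma A.3(b) gives $|K_x|\ge\Gamma$ at $x=x_*-\lceil un/\gamma\rceil$. By the monotonicity in that lemma, this bound extends down to $(\xi_++\varepsilon')m$ for every fixed $\varepsilon'>0$. Part (a) covers the smaller indices. So the hypothesis of Lemma A.4 holds for $\xi$ and $\Gamma$.

Let $f$ be any density with $\sigma\le e^{un}\beta_*=\Gamma/N$. We lower its mean level by convolution. Put $\tau=8q^2u^2/\gamma^2$ and $s=\lceil\tau n\rceil$. Let $h$ be the probability mass function that is proportional to $\sqrt{(q-1)(n-s+1)}$ at points of Hamming weight $s-1$, to $\sqrt s$ at points of weight $s$, and to $0$ elsewhere.

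Let $A$ be the adjacency operator of the Hamming graph, so that $L=\xi_*nI-A/q$. Counting neighbors gives $Ah\ge\lambda h$, where
$$\lambda=\sqrt{(q-1)s(n-s+1)}\ge n\sqrt{\tau/2}=2qun/\gamma .$$
The density $\tilde f(\omega)=\sum_yh(y)f(\omega-y)$ thus satisfies $A\tilde f\ge\lambda\tilde f$, and its mean level is at most $\xi n$. Since $\tilde f$ is an average of translates of $f$, its root mean square bias is at most $\sigma$. Lemma A.4 gives $\|\tilde f\|_2^2\le e^{o(n)}$.

All cross terms in $\|\tilde f\|_2^2$ are nonnegative, so
$$\|\tilde f\|_2^2\ge\|f\|_2^2\sum_yh(y)^2\ge\frac{\|f\|_2^2}{|\operatorname{supp}h|}.$$
Finally, $\ln|\operatorname{supp}h|=O(\tau\ln(1/\tau)n)$. Hence, for $P=f/N$,
$$\ln N-H(P)\le\ln\|f\|_2^2\le O\big(u^2\ln(1/u)\,n\big).\qquad∎$$

**Proof of Corollary 5.5** (Optimality of Independent Sampling). Let each resource name a labeling, let the algorithm query that labeling, and let $\mathcal D$ be uniform. All the true biases are zero. A distribution on $M$ resources induces a distribution $P$ with $\sum_\omega P(\omega)^2\ge1/M$, and its root mean square error is the value of $\sigma$ for $P$. Theorem 5.1 gives $1/M\le e^{o(n)}(1/N+\beta^2/p)$. ∎
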